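# Which networks have low-rank mesoscale structures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network has low-rank mesoscale structure if a few 'latent motifs' approximate the adjacency matrices of its sampled $k$-node subgraphs. Lyu, Kureh, Vendrow, and Porter found such structure in several empirical networks and hypothesized that it is widespread. We ask how many latent motifs a network needs when one samples along random walks. For every regular network, we determine this number from return probabilities, up to polynomial dependence on the error tolerance and uniformly in the size, the degree, and $k$. An explicit dictionary of 0–1 tiles attains it. For networks whose adjacent nodes have comparable degrees, we prove that $o(k)$ latent motifs suffice only if almost all sampled edges lie on the walk or in nearly isolated cliques and complete bipartite graphs. For arbitrary degree distributions, we prove that single-edge motifs are near-optimal among dictionaries of size at least $k$ whenever the walk escapes quickly from every neighborhood.

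---

One way to describe a network at an intermediate scale is to sample many of its $k$-node subgraphs and seek a small basis for them. Network dictionary learning [1, 2] does this by combining motif sampling [3] with nonnegative matrix factorization. Lyu et al. [1] observed that about 25 basis elements, which they call latent motifs, reconstruct various social and biological networks at scale $k=21$. They proved that a good dictionary yields a good reconstruction, and they hypothesized that many other networks also have small dictionaries. Their theory does not say when a small dictionary exists. In the present paper, we study this question: *how many latent motifs does a given network need, and what property of the network decides it?*

We find that the answer depends on where a random walk closes cycles and on how long it stays trapped. For regular networks, these two quantities give matching upper and lower bounds throughout the range from $O(1)$ to order $k^2$ latent motifs. We also prove two theorems for networks with heterogeneous degrees. We give all proofs in the Supplementary Information (SI).

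### Mesoscale patches and mesoscale rank

Let $G$ be a network with $n$ nodes, adjacency matrix $A$, neighborhoods $N(x)$, and degrees $d(x)$. Let $\mathbf x=(X_1,\dots,X_k)$ be a stationary simple random walk on $G$. If $G$ is regular, then $\mathbf x$ is a uniformly random $k$-walk. The *mesoscale patch* of $\mathbf x$ is the matrix $A_{\mathbf x}(i,j)=A(X_i,X_j)$. The *lag* of an entry is $|i-j|$, and edges with lag at least 2 are *off-chain*.

A dictionary $W$ is a set of nonnegative $k\times k$ matrices. Let $\hat A_{\mathbf x;W}$ be the nonnegative combination of them that is closest to $A_{\mathbf x}$ in the Frobenius norm. The *error* of $W$ is
$$\varepsilon(W)=\frac{\mathbb E\|A_{\mathbf x}-\hat A_{\mathbf x;W}\|_F^2}{\mathbb E\|A_{\mathbf x}\|_F^2}\,.$$
The *mesoscale rank* $r(\varepsilon)$ is the smallest size of a dictionary with error at most $\varepsilon$.

We use the quantities
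$$p_\ell(x)=\mathbb P\big(X_{\ell+1}\in N(x)\mid X_1=x\big),\qquad p_\ell=\mathbb E\,p_\ell(X_1),\qquad m=\sum_{\ell=1}^{k-1}(k-\ell)\,p_\ell\,.$$
Here $p_1=1$, the number $p_2$ is a clustering coefficient, and $m$ is the mean number of edges in a patch.

### The mesoscale rank of a regular network

Suppose that $G$ is $d$-regular. Then $p_\ell(x)$ is $d$ times the probability that the walk from $x$ is at $x$ after $\ell+1$ steps. Fix $\delta\in(0,1)$, and define the *trapping time*
$$\tau_\delta(x)=\max\{t\in\{1,\dots,k\}: p_{2t-1}(x)\ge 1-\delta\}\,.$$
For small $\delta$, one has $\tau_\delta(x)=1$ unless $x$ lies in a nearly isolated subgraph that is close to a clique or to a complete bipartite graph (see Remark D.4).

To each node $x$ and lag $\ell$, we assign a *mass* and a *price*:
$$w(x,\ell)=\frac{(k-\ell)\,p_\ell(x)}{nm}\,,\qquad \operatorname{price}(x,\ell)=\frac{m}{\tau_\delta(x)^2\,p_\ell}\,. \tag{1}$$
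The masses sum to 1, and we ignore pairs with mass 0. Let $Q(\delta)$ be the smallest $R\ge1$ such that the pairs with $\ell\ge2$ and price greater than $R$ have total mass at most $\delta$.

Our main result (Theorem D.2) states that this quantile determines the mesoscale rank. There are absolute constants $c,C>0$ such that
$$r(145\,\delta)\le C\max\{Q(\delta),1/\delta\}\qquad\text{and}\qquad r(c\,\delta^4)\ge c\,\delta^9\,Q(\delta)\,. \tag{2}$$

The upper bound uses 0–1 matrices with disjoint supports. Given a size budget, one can write them down from the spectrum of $A$ alone. The lower bound holds even if motifs and coefficients can be negative. Therefore, up to polynomial changes in the tolerance, learning gives no advantage over this explicit dictionary, and nonnegativity costs nothing.

Two consequences illustrate (2). First, if a fixed fraction of the sampled edges are off-chain edges at untrapped nodes, then $Q\ge m$. One then needs at least a constant times as many latent motifs as a patch has edges. Second, the mesoscale rank stays bounded as $k$ grows if and only if almost all sampled edges are on-chain or have an end that traps the walk for a time of order $k$ (Corollary D.3).

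### Networks with heterogeneous degrees

Let $J(x,y)=1-|N(x)\cap N(y)|/|N(x)\cup N(y)|$. We define the *defect* of an edge $\{x,y\}$ by
$$\operatorname{def}(x,y)=\frac1{d(y)}\sum_{z\in N(y)}J(x,z)+\frac1{d(x)}\sum_{z\in N(x)}J(y,z)\,.$$
A small defect means that $N(x)$ and $N(y)$ are almost completely joined to each other and that most of their nodes have few other neighbors. The two sets then approximate a clique or a complete bipartite graph (see Remark C.2).

Theorem C.1 shows that, if adjacent nodes have degrees within a factor $\kappa$, then $o(k)$ latent motifs can succeed only when off-chain edges with a substantial defect are rare. For example, if $k\ge3$ and each edge has defect at least $\eta$, then every dictionary with $r$ motifs satisfies
$$\varepsilon(W)\ge \frac{\eta\,p_2}{36\kappa^4}-6\kappa\sqrt{r/k}\,. \tag{3}$$
In such networks, a positive clustering coefficient forces a rank of order at least $k$.

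Theorem C.2 allows arbitrary degrees, including hubs. Suppose that, for all nodes $x$ and $y$, an $s$-step walk from $y$ ends in $N(x)$ with probability at most $1/2$. If a dictionary with $r\ge k$ motifs has error $\varepsilon$, then $36s^2r/\varepsilon^2$ motifs that each consist of one edge achieve error at most $8\varepsilon$.

### Example networks

We verify the following examples in Appendix E.3. The tori have side length greater than $k$, and orders of magnitude are for a fixed small tolerance.

| Network | Number of latent motifs |
|---|---|
| Cycle | Order $k^2$; with $o(k^2)$ motifs, the error tends to 1 |
| Two-dimensional torus | With $k^\beta$ motifs ($1\le\beta<2$), the optimal error tends to $2-\beta$ |
| Torus of fixed dimension at least 3 | Order $k$ |
| Two $b$-cliques joined by a perfect matching ($4\le b\le k$) | Order $(k/b)^2$ |

The last example shows that every growth exponent in $[0,2]$ occurs.

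### Conclusions and outlook

We determined the mesoscale rank of regular networks, and we identified a barrier near $r=k$ for a broader class of networks. In that class, a rank far below $k$ requires either few off-chain edges or a rigid local structure. A rank of order $k$ is attainable whenever most off-chain edges have bounded lag. These results suggest reading the low-rank hypothesis of [1] as $r=O(k)$, which is consistent with the choice $r=25$ and $k=21$ in that work. It is worthwhile to seek a version of (2) for networks with a bounded degree ratio.

### Limitations and further discussion

First, we sample $k$-walks, whereas Lyu et al. learn from $k$-paths and reconstruct with either. On $d$-regular networks, the two errors differ by at most $64k^2/d$ (Proposition E.1). We make no claim about $k$-paths in networks with small degrees.

Second, we have not optimized the constants or the powers of $\delta$. Our bounds describe growth in $k$ and are not numerically informative at $k=21$.

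Third, our bounds carry over to weighted network reconstruction (Proposition E.2), but we do not treat reconstruction after thresholding.

## Methods

### Centered patches and tiles

For our lower bounds, we subtract from each patch entry the part that one can predict after hiding the first few or the last few steps between its two nodes. The remainders are orthogonal unless their positions are close, so no low-dimensional subspace captures much of them. The main step is to show that the remainders are large unless the walk is trapped. For our upper bound, we show that a patch is nearly constant on each parity class of a square whose side is at most the trapping time.

### A comparison with prior research

References [1, 2] prove that dictionary learning converges to stationary points, and [1] bounds the reconstruction error by the patch error. They do not estimate the optimal patch error. The mean patch is the 'matrix of average clustering coefficients' of [3]; for regular networks, its off-diagonal entries are the numbers $p_\ell$.

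Seshadhri et al. [4] proved that low-dimensional dot-product embeddings cannot represent sparse triangle-rich networks, and Chanpuriya et al. [5] showed that this obstruction depends on the embedding model. Those results concern the $n\times n$ adjacency matrix. Inequality (3) is a counterpart for the space of patches. The entropy of contact matrices of lattice walks [6] and the principal components of random-walk trajectories [7] have also been studied. To our knowledge, there are no earlier general bounds on mesoscale rank.

Our centering is of Hoeffding type [8]. Its one-step form for Markov chains and the associated orthogonality appear in Alhakim [9, Section 3]. Our trace inequality (9) is a standard reflection-positivity argument.

---

# Supplementary Information

In Appendix A, we fix notation. In Appendix B, we develop our lower-bound method. We treat heterogeneous degrees in Appendix C and regular networks in Appendix D. In Appendix E, we discuss $k$-paths, reconstruction, and the examples.

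## Appendix A. Problem formulation and notation

Networks are finite, simple, and undirected, with no isolated nodes, and $k\ge2$. Let $P(x,y)=A(x,y)/d(x)$ and $P^t(x,S)=\sum_{y\in S}P^t(x,y)$. We extend the walk to a stationary reversible chain $(X_t)_{t\in\mathbb Z}$. Let $Y$ be the vector with coordinates $Y_{ij}=A(X_i,X_j)$ for $1\le i<j\le k$. Then $\mathbb E|Y|^2=m\ge k-1\ge k/2$.

For real $r\ge0$, let $e_r^+$ be the infimum of $\varepsilon(W)$ over dictionaries with at most $r$ motifs. Let $e_r\le e_r^+$ be the same infimum when motifs and coefficients can have any sign. Replacing each motif by its symmetric off-diagonal part does not increase the error. Therefore,
$$e_r=\frac1m\min_{\Pi}\mathbb E|Y-\Pi Y|^2\,,$$
where $\Pi$ ranges over orthogonal projections with rank at most $r$.

We call $G$ *$\kappa$-balanced* if $d(x)\le\kappa\, d(y)$ for all adjacent $x$ and $y$. Regular networks are 1-balanced.

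**Proposition A.1.** *If $G$ is $\kappa$-balanced, then $p_\ell(x)\le\kappa^2p_h(x)$ for all odd $h\le\ell$, and $\sum_{\ell=1}^{k-1}p_\ell\le8\kappa^2m/k$.*

*Proof.* The quantity $p_\ell(x)=\sum_yP^\ell(x,y)P(y,x)d(y)$ is within a factor $\kappa$ of $d(x)P^{\ell+1}(x,x)$. By the spectral theorem, $P^t(x,x)$ is the $t$-th moment of a probability measure on $[-1,1]$. Therefore, $P^{\ell+1}(x,x)\le P^{h+1}(x,x)$, which gives the first claim. For the second, take $h=2\lceil\ell/4\rceil-1\le k/2$. Each $h$ arises at most four times, so
$$\sum_{\ell<k}p_\ell\le4\kappa^2\sum_{h\le k/2}p_h\le8\kappa^2m/k\,.\qquad\square$$

## Appendix B. Test vectors

A *test vector* is a random vector $Z$, indexed like $Y$, with $\mathbb E\langle Y,Z\rangle=\mathbb E|Z|^2$. Coordinates that we do not specify are 0. Let $\Gamma(Z)=\max_{|v|=1}\mathbb E\langle v,Z\rangle^2$.

**Proposition B.1.** *Every test vector satisfies*
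$$e_r\ge\frac{\mathbb E|Z|^2}{m}-2\sqrt{\frac{r\,\Gamma(Z)}{m}}\,.$$

*Proof.* We have $|Y-\Pi Y|^2\ge2\langle Y-\Pi Y,Z\rangle-|Z|^2$. The right-hand side has mean $\mathbb E|Z|^2-2\,\mathbb E\langle Y,\Pi Z\rangle$. Apply the Cauchy–Schwarz inequality and $\mathbb E|\Pi Z|^2\le r\,\Gamma(Z)$. $\square$

We bound $\Gamma$ using the following fact. If each random variable $S_i$ in a finite family is orthogonal to all but at most $M$ members (including itself), then $2S_iS_j\le S_i^2+S_j^2$ gives
$$\mathbb E\Big(\sum_iS_i\Big)^2\le M\sum_i\mathbb ES_i^2\,. \tag{4}$$

Fix $i<j$ and integers $s,s'\ge1$ with $s+s'\le j-i$. Define
$$\alpha=P^{s'}(X_{j-s'},N(X_i)),\qquad\beta=P^{s}(X_{i+s},N(X_j)),\qquad\rho=\mathbb E[Y_{ij}\mid X_{i+s},X_{j-s'}]\,.$$
The *$(s,s')$-centering* of $Y_{ij}$ is $Z_{ij}=Y_{ij}-\alpha-\beta+\rho$. It is a function of $X_i,\dots,X_j$.

**Proposition B.2.** *The following statements hold:*

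**(i)** *$Z_{ij}$ is orthogonal to every function of $X_{i'},\dots,X_{j'}$ if $i'\ge i+s$ or $j'\le j-s'$.*

**(ii)** *$\mathbb E[Y_{ij}(1-\alpha)(1-\beta)]\le\mathbb E[Y_{ij}Z_{ij}]=\mathbb EZ_{ij}^2\le p_{j-i}$.*

*Proof.* Conditional on $X_{i+s},\dots,X_{j-s'}$, the nodes $X_i$ and $X_j$ are independent, with laws $P^s(X_{i+s},\cdot)$ and $P^{s'}(X_{j-s'},\cdot)$. Given $(X_t)_{t\le j-s'}$, the conditional means of $Y_{ij}$ and $\beta$ are thus $\alpha$ and $\rho$, so that of $Z_{ij}$ is 0. The symmetric argument applies to $(X_t)_{t\ge i+s}$. This proves (i).

By (i), $Z_{ij}$ is orthogonal to $\alpha$, $\beta$, and $\rho$. This gives the equality in (ii) and the bound $\mathbb EZ_{ij}^2\le\mathbb EY_{ij}^2$. It remains to show that
$$\mathbb E[Y_{ij}Z_{ij}]-\mathbb E[Y_{ij}(1-\alpha)(1-\beta)]=\mathbb E[Y_{ij}(\rho-\alpha\beta)]$$
is nonnegative. Condition on the middle segment, and draw $x,x'$ from the first law and $y,y'$ from the second, all independently. The conditional mean of $Y_{ij}\alpha\beta$ is
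$$\mathbb E[A(x,y)A(x,y')A(x',y)]\le\mathbb E[A(x,y')A(x',y)]=\rho^2\,,$$
and $\rho^2$ is the conditional mean of $Y_{ij}\rho$. $\square$

## Appendix C. Networks with heterogeneous degrees

### C.1. Dictionaries with fewer than $k$ motifs

Let $\mathcal D=m^{-1}\sum_{j-i\ge2}\mathbb E[Y_{ij}\operatorname{def}(X_i,X_j)]$.

**Theorem C.1** (Rigidity of Sublinear Mesoscale Rank). *If $G$ is $\kappa$-balanced, then*
$$e_r\ge\frac{\mathcal D}{12\kappa^4}-6\kappa\sqrt{r/k}\,.$$

*Proof.* For $j-i\ge2$, let
$$Z_{ij}=Y_{ij}-\mathbb E[Y_{ij}\mid (X_t)_{t<j}]=Y_{ij}-P(X_{j-1},N(X_i))\,.$$
This is a test vector, and coordinates with different $j$ are orthogonal. For each $j$, the Cauchy–Schwarz inequality gives $\mathbb E(\sum_iv_{ij}Z_{ij})^2\le(\sum_iv_{ij}^2)\sum_{\ell<k}p_\ell$. By Proposition A.1, $\Gamma(Z)\le8\kappa^2m/k$.

Fix $\ell\ge2$, and write $\mathbb E_\ell[F]=\mathbb E[A(X_0,X_\ell)F]$. A coordinate of $Z$ with lag $\ell$ has second moment $\zeta=\mathbb E_\ell[1-P(X_{\ell-1},N(X_0))]$. By Proposition B.1, it suffices to prove that $\mathbb E_\ell[\operatorname{def}(X_0,X_\ell)]\le12\kappa^4\zeta$. We use the triangle inequality for $J$ [10] and the elementary bounds
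$$1-P(y,N(x))\le J(x,y)\le[1-P(y,N(x))]+[1-P(x,N(y))]\,. \tag{5}$$

Under $\mathbb E_\ell$, a walk $(x_0,\dots,x_\ell)$ with adjacent ends has weight proportional to $d(x_0)d(x_\ell)/\prod_{t=0}^\ell d(x_t)$. Reversal preserves this weight. The bijections that send the walk to $(x_{\ell-1},\dots,x_0,x_\ell)$ and to $(x_1,\dots,x_\ell,x_0)$ each change it by a factor of at most $\kappa^2$. The first bijection and (5) give
$$\xi:=\mathbb E_\ell[J(X_0,X_{\ell-1})]\le(1+\kappa^2)\zeta\,.$$
Reversal gives $\mathbb E_\ell[J(X_1,X_\ell)]=\xi$. The second bijection then gives $\mathbb E_\ell[J(X_0,X_2)]\le\kappa^2\xi$.

We now take one more step. By (5) and stationarity,
$$\mathbb E_\ell[J(X_2,X_{\ell+1})]\le\mathbb E_\ell[1-A(X_1,X_{\ell+1})]+\mathbb E[A(X_1,X_{\ell+1})J(X_2,X_{\ell+1})]\le2\xi\,.$$
Therefore, $\mathbb E_\ell[J(X_0,X_{\ell+1})]\le(2+\kappa^2)\xi$. Because $X_{\ell+1}$ is a uniformly random neighbor of $X_\ell$, this bounds the first term of the defect. Reversal bounds the second. Finally, $2(2+\kappa^2)(1+\kappa^2)\le12\kappa^4$. $\square$

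For $k\ge3$, the off-chain share of $m$ is at least $(k-2)p_2/(2k-3)\ge p_2/3$. This yields (3).

**Remark C.2.** Sum $J(x,y)\le J(x,z)+J(y,z)$ over $z\in N(x)\cap N(y)$ and divide by $|N(x)\cup N(y)|$. We obtain $J(x,y)(1-J(x,y))\le\operatorname{def}(x,y)$. When the defect is small, the two neighborhoods are thus nearly equal (the clique case) or nearly disjoint (the bipartite case).

Some hypothesis on degrees is necessary. Take a core $b$-clique and, for each set of $\lfloor\sqrt b\rfloor$ core nodes, add one peripheral node with exactly those neighbors. Fix $k$ and let $b\to\infty$. With probability tending to 1, the walk alternates between core and periphery, and its off-chain edges are exactly the pairs of core positions. There are two such patches, so $e_2^+\to0$. However, the defect of each core edge tends to 2.

### C.2. Dictionaries with more than $k$ motifs

For $s\ge1$ and $R>0$, let
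$$\theta_s=\max_{x,y}P^s(y,N(x))\,,\qquad\Psi(R)=\frac1m\sum_{\ell<k:\ p_\ell<m/R}(k-\ell)\,p_\ell\,.$$

**Theorem C.2** (Near-Optimality of Single-Edge Motifs). *For every network, the following statements hold:*

**(i)** *There is a dictionary of at most $R$ single-edge motifs with error $\Psi(R)$.*

**(ii)** *$e_r\ge(1-\theta_s)^2\,\Psi(R)-2sk/R-4s\sqrt{r/R}$.*

*Proof.* At most $R$ pairs $i<j$ satisfy $p_{j-i}\ge m/R$. Taking one motif for each of them proves (i).

For each other pair with $j-i\ge2s$, let $Z_{ij}$ be the $(s,s)$-centering of $Y_{ij}$. Lags below $2s$ contribute at most $2sk/R$ to $\Psi(R)$. Proposition B.2(ii) thus gives $\mathbb E|Z|^2/m\ge(1-\theta_s)^2\Psi(R)-2sk/R$. By Proposition B.2(i), $Z_{ij}$ and $Z_{i'j'}$ are orthogonal unless $|i-i'|<s$ and $|j-j'|<s$. By (4), $\Gamma(Z)\le4s^2m/R$. Proposition B.1 proves (ii). $\square$

## Appendix D. Regular networks

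In this appendix, $G$ is $d$-regular, so $P=A/d$ is symmetric and $p_\ell=(d/n)\operatorname{tr}P^{\ell+1}$. All implicit constants are absolute.

### D.1. Estimates for return probabilities

For $t\ge1$, let
$$u_t(x)=p_{2t-1}(x)=d\,P^{2t}(x,x)=d\sum_yP^t(x,y)^2\,.$$
We have $u_1(x)=1$. By the spectral theorem, $u_t(x)$ is an average of sequences $\lambda^{t-1}$ with $\lambda\in(0,1]$. Therefore, $1-u_t(x)$ is nondecreasing and concave in $t$.

We group the off-chain lags into *classes* $\Lambda_a=\{\ell<k:2^a<\ell\le2^{a+1}\}$ with $a\ge0$. Sums over $a$ run over nonempty classes. Let $q_a=p_{2^a+1}$ for $a\ge1$ and $q_a=1$ for $a\le0$. By Proposition A.1, $p_\ell\le q_a$ whenever $\ell>2^a$.

**Proposition D.1.** *The following statements hold:*

**(i)** *$1-P^t(y,N(x))\ge(1-u_t(y))/2$ for all $x$, $y$, and $t\ge1$.*

**(ii)** *For $\eta>0$, the pairs $(x,\ell)$ with $2\le\ell\le\eta k$ and $u_\ell(x)\ge1-\eta$ have mass at most $16\eta$.*

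**(iii)** *For $1\le t\le\ell/2$ and $h\ge0$,*
$$\mathbb P\big(A(X_0,X_\ell)\ne A(X_0,X_{\ell+2h})\big)\le\frac2n\sum_xu_t(x)\,(1-u_{h+1}(x))\,.$$

**(iv)** *$\sum_ak2^aq_a\le30m$. Consequently, $\sum_ak2^aq_{a-2}\le126m$, and $p_\ell\le60m/(k\ell)$ for $2\le\ell<k$.*

*Proof.* The Cauchy–Schwarz inequality gives $P^t(y,N(x))\le\sqrt{u_t(y)}$, which implies (i).

For (ii), we can assume that $\eta\le1/2$. Fix a node $x$ that has such a lag, and let $L$ be the largest one. These lags contribute at most $k(L-1)$ to $\sum_\ell(k-\ell)p_\ell(x)$. Let $T=\lceil(L-1)/(4\eta)\rceil$. For $t\le T$, monotonicity and concavity give $u_t(x)\ge1/2$, and we also have $2t-1\le k/2$. The whole sum is therefore at least $Tk/4\ge k(L-1)/(16\eta)$. Summing over $x$ proves (ii).

For (iii), the probability equals $n^{-1}\sum_{x,y}P^\ell(x,y)F(x,y)$, where
$$F(x,y)=\sum_{z}P^{2h}(y,z)\,(A(x,y)-A(x,z))^2=A(x,y)+(1-2A(x,y))\,d\,P^{2h+1}(x,y)\,.$$
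The matrix $F$ is nonnegative and symmetric, and its row $x$ sums to $2d(1-u_{h+1}(x))$. The claim follows from
$$P^\ell(x,y)\le\frac{\sqrt{u_t(x)\,u_{\ell-t}(y)}}d\le\frac{u_t(x)+u_t(y)}{2d}\,.$$

For (iv), let $a\ge3$. The class $\Lambda_{a-2}$ has $2^{a-3}$ odd lags, all of which are less than $k/2$. Therefore,
$$k2^a\le16\sum_{\text{odd }\ell\in\Lambda_{a-2}}(k-\ell)\,. \tag{6}$$
These lags satisfy $p_\ell\ge q_a$, so the terms with $a\ge3$ sum to at most $16m$. The other terms sum to at most $7k\le14m$. The second sum in (iv) is at most $3k+4\cdot30m$. The last claim follows from $\ell p_\ell\le2^{a+1}q_a$ for $\ell\in\Lambda_a$. $\square$

### D.2. Matching bounds

We now state and prove our main result.

**Theorem D.2** (Mesoscale Rank of Regular Networks). *There are absolute constants $c,C>0$ such that, for every regular network, $k\ge2$, and $\delta\in(0,1)$, the following statements hold:*

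**(i)** *(Upper bound) For each $R\ge1$, there is a dictionary of at most $CR$ zero–one motifs with disjoint supports that depends only on $k$, $R$, and the spectrum of $A$. If $R\ge\max\{Q(\delta),1/\delta\}$, its error is at most $145\delta$.*

**(ii)** *(Lower bound) $e_r>c\,\delta^4$ for all $r\le c\,\delta^9Q(\delta)$.*

*Proof.* Write $\tau=\tau_\delta$. Call a pair $(x,\ell)$ *expensive* if $\ell\ge2$ and $\tau(x)^2p_\ell<m/R$.

We first prove **(i)**. Discard each class with $2^{a+1}\le k/(60R)$. For the other classes, let $s_a=1$ if $a\le2$, and let
$$s_a=\Big\lceil\min\big\{2^{a-2},\sqrt{m/(Rq_{a-2})}\big\}\Big\rceil\quad\text{if }a\ge3\,.$$
Cut $\{1,\dots,k\}$ into consecutive intervals of length $s_a$ (the last can be shorter), and split each interval into its even and odd parts. A *tile* consists of all $(i,j)$ with $j-i\in\Lambda_a$, with $i$ in one given part, and with $j$ in one given part. The dictionary consists of the symmetrized indicators of the tiles and the adjacency matrix of the $k$-path.

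Class $a$ has at most $4\lceil k/s_a\rceil(2^a/s_a+3)\le32k2^a/s_a^2$ tiles. Additionally, $s_a^{-2}\le16\cdot4^{-a}+Rq_{a-2}/m$. The retained classes satisfy $\sum k2^{-a}\le240R$. By Proposition D.1(iv), there are $O(R)$ tiles.

Now suppose that $R\ge\max\{Q(\delta),1/\delta\}$, so the expensive pairs have mass at most $\delta$. By Proposition D.1(iv), each other pair with $\ell\ge2$ satisfies
$$\tau(x)^2\ge\frac{k\ell}{60R}\,. \tag{7}$$
If also $\ell\le k/(60R)$, then $\ell\le\tau(x)$ and $\ell\le\delta k$. By Proposition D.1(ii),
$$\text{the lags }2\le\ell\le k/(60R)\text{ have total mass at most }17\delta\,. \tag{8}$$
This bounds the error from the discarded classes.

On each tile, we approximate $Y$ by its value at a fixed position $(i',j')$ of the tile. This is exact for $a\le2$. For $a\ge3$, we pass from a position $(i,j)$ of the tile to $(i,j')$ and then to $(i',j')$. All three lags exceed $2^{a-1}$, and both shifts are even and less than $s_a$. Proposition D.1(iii) and its time reversal give
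$$\mathbb P(Y_{ij}\ne Y_{i'j'})\le\frac4n\sum_xu_{2^{a-2}}(x)\,(1-u_{s_a}(x))\,.$$
Let $\ell\in\Lambda_{a-2}$ be odd. Then $u_{2^{a-2}}(x)\le p_\ell(x)$. If $(x,\ell)$ is not expensive, then $\tau(x)^2\ge m/(Rq_{a-2})$, so $\tau(x)\ge s_a$ and $1-u_{s_a}(x)\le\delta$. Therefore,
$$\mathbb P(Y_{ij}\ne Y_{i'j'})\le\frac4n\sum_xp_\ell(x)\,\big(\delta+\mathbb 1\{(x,\ell)\text{ is expensive}\}\big)\,.$$
Class $a$ has at most $k2^a$ positions. We apply (6), sum over $a$, and divide by $m$. The retained classes contribute an error of at most $64(\delta+\delta)$. Together with (8), this proves (i).

We now prove **(ii)**. If $c\delta^9Q(\delta)<1$, then $e_r=1$. We can thus assume that $R:=Q(\delta)/2\ge1/(2c\delta^9)$, and we have $r\le2c\delta^9R$. By the definition of $Q$, the expensive pairs have mass greater than $\delta$.

By Proposition D.1(iv), the lags $\ell\in\Lambda_a$ with $p_\ell<\delta q_a/60$ have total mass at most $\delta/2$ over all classes. Define
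$$\mu=\frac{60m}{\delta R}\,,\qquad s_a=\big\lceil\sqrt{\mu/q_a}\,\big\rceil\,,\qquad B_a=\{x:\tau(x)<s_a\}\,.$$
Call $(x,\ell)$ *marked* if $\ell\in\Lambda_a$ and $x\in B_a$. Each remaining expensive pair satisfies $\tau(x)^2q_a<\mu$, so the marked pairs have mass greater than $\delta/2$.

We consider only classes with $B_a\ne\emptyset$. They have $s_a\ge2$ and hence $s_a^2q_a\le4\mu$. Call such a class *wide* if $8s_a\le2^a$ and *narrow* otherwise. One of the two types carries marked mass greater than $\delta/4$.

*Case 1: the wide classes carry marked mass greater than $\delta/4$.* Each even lag $\ell$ in a wide class follows an odd lag of the same class, and $w(x,\ell)\le w(x,\ell-1)$. The odd lags of wide classes thus carry marked mass greater than $\delta/8$. For each such lag $\ell=j-i\in\Lambda_a$, let $Z_{ij}$ be the $(s_a,s_a+1)$-centering of $Y_{ij}$.

Each $y\in B_a$ satisfies $u_{s_a+1}(y)\le u_{s_a}(y)<1-\delta$. By Propositions B.2(ii) and D.1(i),
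$$\mathbb EZ_{ij}^2\ge\frac{\delta^2}4\,\mathbb P\big(Y_{ij}=1,\ X_{i+s_a}\in B_a,\ X_{j-s_a-1}\in B_a\big)=\frac{\delta^2}4\cdot\frac dn\operatorname{tr}(HP^{2f}HP^{2g})\,,$$
where $H$ is the diagonal indicator matrix of $B_a$, $f=s_a+1$, and $g=(\ell-2s_a-1)/2$. Because $\ell$ is odd, $g$ is a nonnegative integer. The Cauchy–Schwarz inequality for the matrices $P^fHP^g$ and $P^{f+g}$ gives
$$\operatorname{tr}(HP^{2f}HP^{2g})\,\operatorname{tr}(P^{\ell+1})\ge\big(\operatorname{tr}(HP^{\ell+1})\big)^2\,. \tag{9}$$
Therefore, $\mathbb EZ_{ij}^2\ge\delta^2p_\ell\phi_\ell^2/4$, where $\phi_\ell=\sum_{x\in B_a}p_\ell(x)/\sum_xp_\ell(x)$ is the marked share of lag $\ell$. The weights $(k-\ell)p_\ell/m$ sum to at most 1, so another application of the Cauchy–Schwarz inequality yields
$$\frac{\mathbb E|Z|^2}m\ge\frac{\delta^2}4\Big(\frac\delta8\Big)^2=\frac{\delta^4}{256}\,.$$

Next, we bound $\Gamma(Z)$. Within class $a$, each coordinate has second moment at most $q_a$ and is orthogonal to all but at most $4s_a^2$ coordinates. By (4), the restriction of $Z$ to one class has $\Gamma\le4s_a^2q_a\le16\mu$. By Proposition B.2(i), a coordinate that is not orthogonal to $Z_{ij}$ has lag greater than $\ell-2s_a>2^{a-1}$. Classes whose indices differ by at least 2 are thus orthogonal. Separating even and odd $a$ gives $\Gamma(Z)\le32\mu$. By Proposition B.1,
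$$e_r\ge\frac{\delta^4}{256}-O\Big(\sqrt{\frac r{\delta R}}\Big)\ge\frac{\delta^4}{256}-O(\sqrt c\,\delta^4)\,.$$

*Case 2: the narrow classes carry marked mass greater than $\delta/4$.* A narrow class has $q_a\le256\mu4^{-a}$, so its mass is at most $256k\mu2^{-a}/m$. Let $L=2^{13}k\mu/(\delta m)$. The narrow classes that contain a lag above $L$ have total mass at most $2^{10}k\mu/(mL)=\delta/8$. Therefore, the lags $2\le\ell\le L$ have mass greater than $\delta/8$. In particular, $L\ge2$.

Let $\eta=\delta/256$. Because $L/k=O(1/(\delta^2R))=O(c\delta^7)$, we have $L\le\eta k$ for small $c$. By Proposition D.1(ii), the pairs with $2\le\ell\le L$ and $u_\ell(x)<1-\eta$ have mass greater than $\delta/16$. By Proposition D.1(i), they satisfy $1-p_\ell(x)\ge\eta/2$.

For $2\le j-i\le L$, let $Z_{ij}=Y_{ij}-\mathbb E[Y_{ij}\mid(X_t)_{t\le i}]=Y_{ij}-p_{j-i}(X_i)$. This test vector satisfies
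$$\frac{\mathbb E|Z|^2}m=\sum_x\sum_{2\le\ell\le L}w(x,\ell)\,(1-p_\ell(x))\ge2^{-13}\delta^2\,.$$
The sums $S_i=\sum_jv_{ij}Z_{ij}$ are orthogonal when their indices differ by at least $L$. By Proposition A.1, $\mathbb ES_i^2\le(8m/k)\sum_jv_{ij}^2$. By (4), $\Gamma(Z)\le24Lm/k$. Proposition B.1 gives
$$e_r\ge2^{-13}\delta^2-O\Big(\sqrt{\frac r{\delta^2R}}\Big)\ge2^{-13}\delta^2-O(\sqrt c\,\delta^{7/2})\,.$$

In both cases, $e_r>c\delta^4$ if $c$ is a sufficiently small absolute constant. $\square$

**Corollary D.3** (Bounded Mesoscale Rank). *For any family of pairs $(G,k)$ with $G$ regular, the following statements are equivalent:*

**(i)** *For each $\varepsilon>0$, the rank $r(\varepsilon)$ is bounded on the family.*

**(ii)** *For each $\delta\in(0,1)$, there is a $\gamma\in(0,1]$ such that, throughout the family, the pairs $(x,\ell)$ with $\ell\ge2$ and $\tau_\delta(x)<\gamma k$ have mass at most $\delta$.*

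*Proof.* By Theorem D.2, (i) holds if and only if each $Q(\delta)$ is bounded. Note that $\tau_\delta$ is nondecreasing in $\delta$.

Assume (i), and let $\delta'=\delta/18$. Choose $R\ge\max\{Q(\delta'),1/\delta'\}$ for the whole family. By (7) and (8), all pairs with $\ell\ge2$, except for a mass of at most $18\delta'$, satisfy $\tau_{\delta'}(x)\ge k/(60R)$. This gives (ii).

Assume (ii), and take the $\gamma$ that corresponds to $\delta/2$. Let $R=1/(\delta\gamma^2)$. A pair with $\tau_\delta(x)\ge\gamma k$ and price greater than $R$ has $p_\ell<\delta m/k^2$. Such pairs have mass at most $\delta/2$, so $Q(\delta)\le R$. $\square$

**Remark D.4.** The number $u_2(x)$ is the mean, over $y\in N(x)$, of the fraction of adjacent pairs in $N(x)\times N(y)$. If $\tau_\delta(x)\ge2$, this fraction is at least $1-\delta$ for some $y$. Write $|N(x)\cap N(y)|=\sigma d$. Each common neighbor is nonadjacent to at least $(1-\sigma)d$ nodes of $N(x)\cup N(y)$, so $\sigma(1-\sigma)\le\delta$. The two neighborhoods are thus nearly equal or nearly disjoint, and the edges between them account for almost all of their degrees.

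## Appendix E. Paths, reconstruction, and examples

### E.1. Sampling $k$-paths

**Proposition E.1.** *Let $G$ be $d$-regular with $d>64k^2$. If one replaces $\mathbf x$ by a uniformly random $k$-path, then the error of each dictionary changes by at most $64k^2/d$.*

*Proof.* A uniformly random $k$-path is $\mathbf x$ conditioned on having distinct nodes. Let $\lambda m$ be the contribution to $\mathbb E|Y|^2$ from walks with a repeated node. The squared residual of a patch is at most its squared norm. Therefore, the walk error is $1-\lambda$ times the path error plus a number in $[0,\lambda]$. It suffices to bound $\lambda$.

Fix $t<t'$ and $\ell=j-i\in\Lambda_a$. We claim that $\mathbb P(Y_{ij}=1,\,X_t=X_{t'})\le q_{a-2}/d$. If $t'>j$ or $t<i$, the Markov property bounds this probability by $p_\ell/d$. Otherwise, with $h=t'-t$, it equals
$$\frac dn\sum_xP^h(x,x)\,P^{\ell+1-h}(x,x)\,.$$
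Bounding the factor with the smaller exponent by $1/d$ gives $p_{\ell'}/d$ for some $\ell'\ge(\ell-1)/2\ge2^{a-1}$. This proves the claim. For lag 1, the probability is at most $1/d$. By Proposition D.1(iv),
$$\lambda m\le\binom k2\frac{k+126m}d\le\frac{64k^2m}d\,.\qquad\square$$

Replacing each node by many nonadjacent copies increases $d$ without changing the law of the walk patches. Therefore, the behavior in each of our regular examples also occurs for $k$-paths.

### E.2. Network reconstruction

Let $\omega(x,y)=\sum_{i,j=1}^k\mathbb P(X_i=x,X_j=y)$. Where $\omega>0$, define $\hat A$ by
$$\omega(x,y)\,\hat A(x,y)=\sum_{i,j=1}^k\mathbb E\big[\hat A_{\mathbf x;W}(i,j)\,\mathbb 1(X_i=x,X_j=y)\big]\,.$$
This is the formula of [1] for the limiting reconstruction without regularization or denoising. Its Jaccard error is $\mathrm{JD}=\sum\omega|A-\hat A|\big/\sum\omega\max(A,\hat A)$.

**Proposition E.2.** *Every dictionary satisfies $\mathrm{JD}\ge\varepsilon(W)$. If its motifs are 0–1 matrices with disjoint supports, then $\mathrm{JD}\le2\varepsilon(W)$.*

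*Proof.* The denominator of $\mathrm{JD}$ is at least $\sum\omega A=2m$, and $\min(A,\hat A)\le A\hat A$ entrywise. Therefore,
$$1-\mathrm{JD}\le\frac{\mathbb E\langle A_{\mathbf x},\hat A_{\mathbf x;W}\rangle}{2m}=1-\varepsilon(W)\,,$$
because a projection onto a convex cone is orthogonal to its residual.

For the second claim, the numerator of $\mathrm{JD}$ is at most $\mathbb E\|A_{\mathbf x}-\hat A_{\mathbf x;W}\|_1$. On a support of size $M$ where the patch has mean $y$, the absolute error is $2My(1-y)$ and the squared error is $My(1-y)$. Outside the supports, the two errors are equal. $\square$

Consequently, $Q$ also determines the number of latent motifs that one needs to reconstruct a regular network.

### E.3. Details of the examples

Consider the $\nu$-dimensional torus with side length greater than $k$, with $\nu$ fixed and $k\to\infty$. For $\ell<k$, its return probabilities equal those of $\mathbb Z^\nu$. Thus, $p_\ell=0$ for even $\ell$. The local central limit theorem [11] gives $p_\ell\sim c_\nu\ell^{-\nu/2}$ for odd $\ell$. It also gives $\theta_s=O(s^{-\nu/2})$ once $k$ is large in terms of $s$.

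- If $\nu=1$, then $m\asymp k^{3/2}$, and $\Psi(R)\to1$ whenever $R=o(k^2)$. Given $r=o(k^2)$, choose $\max\{r,k\}\ll R\ll k^2$ in Theorem C.2(ii). Letting $k\to\infty$ and then $s\to\infty$ gives $e_r\to1$.
- If $\nu=2$, then $m\sim(c_2/2)k\ln k$. The lags in $\Psi(k^\beta)$ are those above $k^{\beta-1+o(1)}$, so $\Psi(k^\beta)\to2-\beta$ for $1\le\beta<2$. This gives the upper bound. For the lower bound, take $R=k^{\beta'}$ with $\beta'>\beta$ in Theorem C.2(ii), and let $k\to\infty$, $s\to\infty$, and $\beta'\downarrow\beta$ in that order.
- If $\nu\ge3$, then the $p_\ell$ are summable, so $\Psi(Mk)\to0$ as $M\to\infty$, uniformly in $k$. All edges have the same positive defect and $p_3>0$, so Theorem C.1 gives the lower bound.

For two $b$-cliques that are joined by a perfect matching, $P$ has the simple eigenvalues $1$ and $1-2/b$, along with $0$ and $-2/b$ with multiplicity $b-1$ each. By symmetry,
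$$p_\ell(x)=\tfrac12\big[1+(1-2/b)^{\ell+1}+(b-1)(-2/b)^{\ell+1}\big]\,.$$
For $4\le b\le k$ and fixed $\delta<1/2$, it follows that $p_\ell\asymp1$, $m\asymp k^2$, and $\tau_\delta\asymp b$. Therefore, $Q(\delta)\asymp(k/b)^2$.
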